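# Optimal Estimation of Smooth Transport Maps via Extrapolated Sinkhorn

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn's algorithm is the standard way to compute transport maps from samples, but the known guarantees for its output fall far short of the minimax rate for smooth maps. We show that a fixed signed mixture of finitely many entropic maps, computed on the raw samples, closes this gap on the flat torus. For every non-integer smoothness $\alpha>1$ and every $d\ge3$, the mixture attains the minimax squared error $n^{-2\alpha/(2\alpha-2+d)}$, with no logarithmic factor and no density estimation. The main step is an expansion of the empirical entropic map in the regularization parameter, to every order that the smoothness permits. We also give a data-driven choice of regularization and a bound on the number of Sinkhorn iterations. The same mixing applied to entropic costs estimates the squared Wasserstein distance at rate $n^{-1/2}$ when $2\alpha+2>d$ and $2\alpha$ is not an integer.

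## 1 Introduction

The estimators of optimal transport maps with the best guarantees are not the ones most often computed. Given $n$ samples from each of two distributions in dimension $d\ge 3$, an $\alpha$-smooth transport map can be estimated with squared error $n^{-2\alpha/(2\alpha-2+d)}$, and no faster [13, 16]. Known optimal estimators optimize over wavelet expansions or solve a continuous transport problem between density estimates. In practice, one runs Sinkhorn's algorithm on the two point clouds [10] and reports the entropic map. The rate proved for this map by Pooladian and Niles-Weed [20] is about $n^{-2/(d+4)}$ at best, however smooth the problem is. To our knowledge, it has remained open whether Sinkhorn's algorithm on the raw samples can reach the minimax rate for maps of arbitrary smoothness.

We show that it can, in the periodic model of Manole et al. [16]. Let $\widehat T_\varepsilon$ be the empirical entropic map with regularization $\varepsilon$, and define
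$$
\overline T_\varepsilon=\sum_{j=1}^K\lambda_j\widehat T_{j\varepsilon},\qquad \lambda_j=(-1)^{j-1}\binom Kj. \tag{1}
$$
For $K=2$, this is $2\widehat T_\varepsilon-\widehat T_{2\varepsilon}$. The weights are the classical ones of Richardson extrapolation.

Two facts are needed to justify them. The bias must expand in powers of $\varepsilon$ without a loss of derivatives. The sampling error must also be as small as for a kernel estimator of bandwidth $\sqrt\varepsilon$, although the entropic map is a nonlinear function of two atomic measures. We obtain both facts from one comparison of relative entropies.

### 1.1 Contributions and outline

1. **Optimal extrapolation of entropic maps.** Section 3 expands the population and empirical entropic maps up to order $\varepsilon^{\alpha/2}$ (Proposition 1). It follows that (1) is minimax optimal when $K\ge\alpha/2$ (Theorem 2). Algorithm 1 adapts to unknown smoothness at a logarithmic cost (Proposition 3).

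2. **Consequences for the Wasserstein distance.** Section 4.1 shows that extrapolated entropic costs match the rate of smooth plug-in estimators and satisfy a central limit theorem (Theorem 4).

3. **A guarantee for finitely many iterations.** Section 4.2 shows that the usual stopping rule preserves the minimax rate (Proposition 5).

### 1.2 Related work

**Estimation of smooth maps.** Hütter and Rigollet [13] identified the minimax rate up to logarithms. Manole et al. [16] attained it on the torus by transporting one density estimate onto another. Muzellec et al. [18] approach it for very smooth maps using kernel sums of squares. More recently, barycentric regression has been analyzed for Lipschitz maps [14], and the rate $n^{-6/(d+4)}$ has been obtained for strongly log-concave marginals after smoothing the samples with a higher-order kernel [21].

**Entropic maps.** The closest work is [20], which treats compact Euclidean supports. Centering the map as in the Sinkhorn divergence need not improve it [19]. For equal marginals, the first-order bias is known to be half the score [1, 17]. Berman [5] applies Laplace's method to the Sinkhorn iteration on the torus. Our proof also uses Csiszár's description of matrix scaling as an entropy projection [9], and the Poisson equation approach to random matching [3].

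**Extrapolation.** Chizat et al. [6] introduced one step of Richardson extrapolation for the entropic *cost*, based on its second-order expansion [6, 7]. Genans and Wintenberger [12] extrapolate jointly in regularization and sample size. The rates in [6, 12] remain slower than $n^{-2/d}$ for full-dimensional data. Bach [4] studies extrapolation of regularized estimators more broadly.

## 2 Entropic optimal transport

Let $d\ge2$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. We identify functions and measures on $\mathbb T$ with periodic ones on $\mathbb R^d$. Fix a non-integer $\alpha>1$ and $M\ge2$. The class $\mathcal P_\alpha$ consists of pairs $(P,Q)$ of distributions on $\mathbb T$ whose densities satisfy
$$
p,q\ge1/M,\qquad \|p\|_{C^{\alpha-1}},\ \|q\|_{C^{\alpha-1}}\le M .
$$
Positive constants $c,C$, including those in $O(\cdot)$, depend only on $d,\alpha,M,K$.

We use Caffarelli's regularity theory in its periodic form [8, 16]. For $(P,Q)\in\mathcal P_\alpha$, the optimal map for squared distance is $T=\nabla\varphi$, where $f_0=|x|^2/2-\varphi$ is periodic and
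$$
\|f_0\|_{C^{\alpha+1}}\le C,\qquad cI\preceq\nabla^2\varphi\preceq CI. \tag{2}
$$
By the inverse function theorem, the convex conjugate $\psi=\varphi^*$ and $g_0=|y|^2/2-\psi$ satisfy the same bounds. Moreover, $\frac12W_2^2(P,Q)=\int f_0\,dP+\int g_0\,dQ$.

A *plan* is a measure on $\mathbb R^d\times\mathbb R^d$ that is invariant under simultaneous integer shifts. Integrals against a plan are taken over one period. For distributions $\mu,\nu$ on $\mathbb T$, define
$$
\mathrm{OT}_\varepsilon(\mu,\nu)=\min_\pi\int\Big\{\frac{|x-y|^2}2+\varepsilon\log\frac{d\pi}{d(\mu\otimes\nu)}\Big\}\,d\pi ,
$$
where $\pi$ ranges over plans with marginals $\mu,\nu$. The density of the minimizer is a *Gibbs kernel*, that is, a function
$$
\exp\{(f(x)+g(y)-|x-y|^2/2)/\varepsilon\}
$$
with $f,g$ bounded and periodic. Any Gibbs kernel defines, for every $x\in\mathbb R^d$, a probability measure on $\mathbb R^d$ and its mean:
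$$
\pi_x(dy)\propto e^{(g(y)-|x-y|^2/2)/\varepsilon}\,\nu(dy),\qquad S(x)=\int y\,\pi_x(dy). \tag{3}
$$
The map $S$ is the gradient of a convex function, and $S(x)-x$ is the gradient of a periodic function. Hence $S$ is monotone and $|S(x)-x|_\infty\le1$. For the minimizer, $S$ is the *entropic map*.

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, with empirical measures $P_n,Q_n$. Let $T_\varepsilon$ and $\widehat T_\varepsilon$ be the entropic maps of $(P,Q)$ and $(P_n,Q_n)$. The latter is computed by Sinkhorn scaling of the $n\times n$ matrix with entries $\sum_{z\in\mathbb Z^d}e^{-|X_i-Y_j-z|^2/(2\varepsilon)}$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$, which is equivalent to that of $L^2(P)$.

## 3 Optimal extrapolation

Define
$$
\sigma^2(\varepsilon)=\begin{cases}\varepsilon^{1-d/2}/n,&d\ge3,\\ \log(1/\varepsilon)/n,&d=2,\end{cases}
\qquad
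r_n=\begin{cases}n^{-2\alpha/(2\alpha-2+d)},&d\ge3,\\ (\log n)/n,&d=2,\end{cases}
$$
and let $\varepsilon_n=n^{-2/(2\alpha-2+d)}$.

### 3.1 Oracle regularization

**Proposition 1 (Regularization path).** *For every $(P,Q)\in\mathcal P_\alpha$, there are vector fields $v_i$ with $\|v_i\|_\infty\le C$, independent of $\varepsilon$ and $n$, with the following property. Let*
$$
T^\circ_\varepsilon=T+\sum_{1\le i<\alpha/2}\varepsilon^iv_i .
$$
*If $\varepsilon\le c$, then $\|T_\varepsilon-T_\varepsilon^\circ\|^2\le C\varepsilon^\alpha$. If also $n\ge2$ and $\sigma^2(\varepsilon)\log n\le c\varepsilon$, then*
$$
\mathbb E\|\widehat T_\varepsilon-T^\circ_\varepsilon\|^2\le C\{\varepsilon^\alpha+\sigma^2(\varepsilon)\}, \tag{4}
$$
*and $\|\widehat T_\varepsilon-T^\circ_\varepsilon\|^2\le C\{\varepsilon^\alpha+\sigma^2(\varepsilon)\log n\}$ with probability at least $1-n^{-3}$.*

For $d\ge3$, the condition on $n$ asks only that a cube of side $\sqrt\varepsilon$ contain at least a large multiple of $\log n$ points on average.

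**Theorem 2 (Minimax optimality).** *Let $K\ge\alpha/2$ and $n\ge2$. Then*
$$
\sup_{\mathcal P_\alpha}\mathbb E\|\overline T_{\varepsilon_n}-T\|^2\le Cr_n .
$$
*For $d\ge3$, every estimator has worst-case risk at least $cr_n$.*

The lower bound is known [13, 16], and we include its short proof for completeness.

The signs in (1) matter once $\alpha>2$. If $P=Q$ is not uniform, our construction gives $v_1=\frac12\nabla\log q\ne0$. By (4), any *convex* combination of the same $K$ maps then has risk of order $\varepsilon_n^2$, which is polynomially larger than $r_n$.

The theorem also covers Euclidean transport on $[0,1/2]^d$ when the even periodic extensions of the densities lie in $\mathcal P_\alpha$. Random sign changes of the coordinates turn the observations into samples from those extensions. Folding the torus onto the cube is 1-Lipschitz, so the reflected Euclidean map is the optimal map on the torus.

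### 3.2 Data-dependent tuning

The weights depend only on $K$, so $\varepsilon$ is the only parameter left to choose. We use Lepski's rule [15].

> **Algorithm 1: Adaptive extrapolated Sinkhorn**
>
> 1. Let $\mathcal E$ be the set of powers of two in $[(\log^3n/n)^{2/d},\,1/\log n]$.
> 2. Compute $\overline T_\varepsilon$ for each $\varepsilon\in\mathcal E$.
> 3. Let $\widehat\varepsilon$ be the largest $\varepsilon\in\mathcal E$ such that $\|\overline T_\varepsilon-\overline T_{\varepsilon'}\|\le\sigma(\varepsilon')\log n$ for all smaller $\varepsilon'\in\mathcal E$.
> 4. Return $\overline T_{\widehat\varepsilon}$.

**Proposition 3 (Adaptation).** *For every non-integer $\alpha\in(1,2K)$ and all $n\ge C$,*
$$
\sup_{\mathcal P_\alpha}\mathbb E\|\overline T_{\widehat\varepsilon}-T\|^2\le Cr_n\log^2n .
$$

The algorithm uses neither $\alpha$ nor $M$.

## 4 Statistical and computational consequences

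### 4.1 Estimating the Wasserstein distance

The entropic cost can be expanded to twice the order of the map. Define
$$
\overline W_\varepsilon=\sum_{j=1}^K\lambda_j\Big\{\mathrm{OT}_{j\varepsilon}(P_n,Q_n)+\frac d2\,j\varepsilon\log(j\varepsilon)\Big\}.
$$

**Theorem 4 (Extrapolated cost).** *Suppose that $2\alpha$ is not an integer and $K\ge\alpha$. Uniformly over $\mathcal P_\alpha$ and $n\ge2$,*
$$
\mathbb E\Big|\overline W_{\varepsilon_n}-\int f_0\,dP_n-\int g_0\,dQ_n\Big|\le C\big(r_n+\varepsilon_nn^{-1/2}\big).
$$
*Consequently, $\mathbb E|\overline W_{\varepsilon_n}-\frac12W_2^2(P,Q)|\le C(r_n+n^{-1/2})$. If $2\alpha+2>d$, then for fixed $(P,Q)$,*
$$
\sqrt n\,\big\{\overline W_{\varepsilon_n}-\tfrac12W_2^2(P,Q)\big\}\Rightarrow\mathcal N\big(0,\ \mathrm{Var}_Pf_0+\mathrm{Var}_Qg_0\big).
$$

This matches the rate and the smoothness threshold obtained in [16] through density estimation.

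### 4.2 Guarantee for the truncated solver

**Proposition 5 (Finitely many iterations).** *Stop each of the $K$ Sinkhorn runs when its first marginal is $P_n$ and its second marginal is within $r_n$ of $Q_n$ in $\ell_1$. Use the resulting maps (3) in (1), with $\varepsilon=\varepsilon_n$. Then the upper bound of Theorem 2 still holds, and*
$$
O\big(n^{(2\alpha+2)/(2\alpha-2+d)}\big)
$$
*iterations suffice, each costing $O(n^2)$ arithmetic operations.*

For $d\ge4$, the iterations therefore cost at most $O(n^3)$ operations in total, for every $\alpha$.

## 5 Discussion

Entropic regularization already supplies the smoothing needed for optimal estimation of transport maps. Its bias has an expansion in $\varepsilon$, and fixed signed weights remove as many terms as the smoothness allows.

The results concern periodic densities bounded away from zero, and the constants depend on the dimension. They do not cover general domains with boundary, or smooth maps between rough densities, both of which are allowed in [13, 20]. In those settings the bias need not expand in integer powers of $\varepsilon$. For integer $\alpha$, the results apply with any smaller non-integer exponent above one. For $d=2$, we prove only the upper bound.

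# Supplement

Throughout, $h=\sqrt\varepsilon$, $s=\alpha-1$ and $\delta=\sigma(\varepsilon)/h$. Under the hypotheses of Proposition 1, $h^s+\delta\sqrt{\log n}$ is smaller than any constant we need, and $h^{-d}\le n\delta^2$.

For finite measures, let
$$
D(\pi|\gamma)=\int\Phi\Big(\frac{d\pi}{d\gamma}\Big)d\gamma,\qquad \Phi(u)=u\log u-u+1\le(u-1)^2 .
$$
Suppose that $\pi$ and $\gamma$ have Gibbs densities with respect to the same product measure, and that $\widetilde\gamma$ has the same marginals as $\pi$. Then $\log(d\pi/d\gamma)$ is a function of $x$ plus a function of $y$, so it has the same integral under $\pi$ and $\widetilde\gamma$. This gives Csiszár's identity
$$
D(\widetilde\gamma|\gamma)=D(\widetilde\gamma|\pi)+D(\pi|\gamma)\ge D(\pi|\gamma). \tag{5}
$$

## A Proofs for Section 3

### A.1 Proof of Proposition 1

We first construct a deterministic Gibbs kernel whose marginals are nearly correct. We then restrict it to the samples and repair its marginals at a small entropy cost. By (5), the Sinkhorn plan is at least as close to this kernel as the repaired plan is. Finally, we convert the entropy bound into a bound on maps.

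#### A.1.1 An approximate kernel

Let $H=\nabla^2\psi$. By (2), it is periodic, uniformly positive definite and bounded in $C^s$. For a periodic function $b$, set
$$
E(w,\xi)=b(w+h\xi)-b(w)-\int_0^1(1-t)\,\xi^\top H(w+th\xi)\,\xi\,dt,
$$
$$
Z(w)=\int_{\mathbb R^d}e^{E(w,\xi)}d\xi,\qquad m(w,\xi)=\frac{e^{E(w,\xi)}}{Z(w)},\qquad k(x,y)=\frac{m\big(T(x),(y-T(x))/h\big)}{h^d\,q(y)} .
$$
When $w=T(x)$ and $y=w+h\xi$, the integral in $E$ equals $\{\varphi(x)+\psi(y)-\langle x,y\rangle\}/\varepsilon$. Thus $k$ is a Gibbs kernel with potentials
$$
\widetilde f=f_0-\varepsilon(b+\log Z)\circ T-\tfrac d2\varepsilon\log\varepsilon,\qquad \widetilde g=g_0+\varepsilon(b-\log q). \tag{6}
$$
The first marginal of $k\cdot(P\otimes Q)$ is exactly $P$. Let $q'$ be the density of its second marginal.

**Lemma 6.** *There are periodic functions $b_i$ with $\|b_i\|_{C^{s-2i}}\le C$ and fields $v_i$ with $\|v_i\|_\infty\le C$, independent of $h$, such that the choice $b=\sum_{0\le i<(s-1)/2}h^{2i}b_i$ gives the following for $h\le1$.*

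*(a) $ce^{-C|\xi|^2}\le m(w,\xi)\le Ce^{-c|\xi|^2}$.*

*(b) $\int y\,k(x,y)\,dQ(y)=T^\circ_\varepsilon(x)+O(h^\alpha)$, uniformly in $x$.*

*(c) $\|q'-q\|_\infty\le Ch^s$, and $q'-q=\operatorname{div}V$ weakly for a continuous periodic field with $\|V\|_\infty\le Ch^{s+1}$.*

*Proof.* First take any $b_i$ with the stated bounds. Then $b$ is $C$-Lipschitz, which gives (a).

**Local expansion.** Fix $w$ and let $\Lambda=1+|\zeta|+|\xi|$. Taylor expansion of $H$ and the $b_i$ at $w$ gives
$$
E(w+h\zeta,\xi)=-\tfrac12\xi^\top H(w)\xi+\sum_{1\le j<s}h^jE_j(w;\zeta,\xi)+O(h^s\Lambda^{s+2}). \tag{7}
$$
Each $E_j$ is a polynomial in $(\zeta,\xi)$ of parity $(-1)^j$ and degree at most $j+2$. Its coefficients are linear in $\nabla^jH(w)$ and in the $\nabla^{j-2i}b_i(w)$ with $2i<j$. They are therefore bounded in $C^{s-j}$.

Let $\mathcal N_w$ be the density of $\mathcal N(0,H(w)^{-1})$. Exponentiate (7), integrate in $\xi$ to expand $Z(w+h\zeta)$, divide, and multiply by the Taylor expansion of $q$. This yields
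$$
q(w+h\zeta)\,m(w+h\zeta,\xi)=q(w)\mathcal N_w(\xi)\Big\{1+\sum_{1\le j<s}h^jA_j(w;\zeta,\xi)\Big\}+O\big(h^s\Lambda^Ce^{-c|\xi|^2}\big). \tag{8}
$$
To justify the remainder, distinguish two regions. Where $h^{\min(s,1)}\Lambda^{s+2}\le c$, the perturbation in (7) is bounded and Taylor's theorem applies to the exponential. Elsewhere, $1\le Ch^s\Lambda^C$, while both $e^E$ and its truncated expansion are $O(\Lambda^Ce^{-c|\xi|^2})$. Since $Z\ge c$, the same argument with $1+|\zeta|$ in place of $\Lambda$ handles $1/Z$.

These operations preserve parity and regularity. Hence $A_j$ is a polynomial of parity $(-1)^j$ with coefficients bounded in $C^{s-j}$. It involves only the $b_i$ with $2i+1\le j$. The function $b_i$ enters $A_{2i+1}$ only through the term $\langle\nabla b_i(w),\xi\rangle$, whose contribution to $Z$ vanishes by symmetry.

**Choice of the $b_i$.** For smooth periodic $u$, the fundamental theorem of calculus and a translation of $w$ give
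$$
\int u\,(q'-q)=\iint\{u(w+h\xi)-u(w)\}\,q(w)m(w,\xi)\,d\xi\,dw=h\int\langle\nabla u,J\rangle,
$$
where
$$
J(w)=\int_0^1\!\!\int\xi\,q(w-th\xi)\,m(w-th\xi,\xi)\,d\xi\,dt .
$$
Insert (8) with $\zeta=-t\xi$. The even orders vanish by parity, so
$$
J=\sum_{2i+1<s}h^{2i+1}\big(qH^{-1}\nabla b_i+N_i\big)+O(h^s).
$$
Here $N_i$ is bounded in $C^{s-2i-1}$ and depends only on $q,H,b_0,\dots,b_{i-1}$. We now choose $b_i$ successively as the mean-zero weak solution of
$$
\operatorname{div}\big(qH^{-1}\nabla b_i+N_i\big)=0\quad\text{on }\mathbb T .
$$
The exponent $s-2i-1$ is positive and not an integer. The Schauder estimate for uniformly elliptic equations in divergence form therefore gives $\|b_i\|_{C^{s-2i}}\le C\|N_i\|_{C^{s-2i-1}}\le C$. Taking $V$ to be $-h$ times the continuous remainder in $J$ proves the second claim in (c).

Next, $q'(w)=\int q(w-h\xi)m(w-h\xi,\xi)\,d\xi$. By (8), $q'-q$ is a polynomial in $h$ of degree less than $s$, with continuous coefficients, plus $O(h^s)$. Its integral against each smooth function is $O(h^{s+1})$, so all those coefficients vanish. This proves the first claim in (c).

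Finally, take $\zeta=0$ in (8), multiply by $h\xi/q(w)$ and integrate. Only odd $j$ contribute, and (b) follows with
$$
v_i(x)=\int\xi\,A_{2i-1}(T(x);0,\xi)\,\mathcal N_{T(x)}(\xi)\,d\xi .\qquad\square
$$

When $P=Q$ and $s>1$, we have $H=I$ and $N_0=-\frac12\nabla q$. Thus $v_1=\nabla b_0=\frac12\nabla\log q$, as stated in Section 3.1.

#### A.1.2 Repairing the empirical marginals

Let $L=\lceil1/h\rceil$. Partition space into cubes $C_z$ of side $1/L$, indexed periodically by $z\in(\mathbb Z/L\mathbb Z)^d$. Set $\gamma=k\cdot(P_n\otimes Q_n)$.

**Lemma 7.** *There is an event $\mathcal G$ of probability at least $1-n^{-4}$ on which the following hold. Every cube has mass between $ch^d$ and $Ch^d$ under each of $P_n$, $T_\#P_n$ and $Q_n$. There is a plan $\widetilde\gamma$ with marginals $P_n,Q_n$ such that*
$$
\tfrac12\gamma\le\widetilde\gamma\le\tfrac32\gamma,\qquad D(\widetilde\gamma|\gamma)\le C(h^{2s}+\delta^2\log n).
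$$
*Moreover, $\mathbb E[\mathbf 1_{\mathcal G}D(\widetilde\gamma|\gamma)]\le C(h^{2s}+\delta^2)$.*

*Proof.* Change the first coordinate to $w=T(x)$, and keep the names $k$ and $\gamma$. Then $\mu=T_\#P_n$ and $\nu=Q_n$ are independent empirical measures of $Q$.

Call a centered average of $n$ independent, identically distributed terms *regular* if the variance and the absolute value of each term are at most $Cn\delta^2$. By Bernstein's inequality, a regular average $U$ satisfies
$$
(\mathbb E|U|^r)^{1/r}\le C(\sqrt r\,\delta+r\delta^2)\le C\sqrt r\,\delta,\qquad 2\le r\le10\log n. \tag{9}
$$
In particular, $|U|\le C\delta\sqrt{\log n}$ except with probability $n^{-10}$. The integral of a fixed function $u$ against $\mu-Q$, $\nu-Q$ or $P_n-P$ is regular whenever
$$
|u(y)|\le Ch^{-d}e^{-c|y-y_0|^2/h^2}\quad\text{for some }y_0. \tag{10}
$$
Taking $u=h^{-d}\mathbf 1_{C_z}$ gives the claim about cube masses.

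**Marginal defects.** Define
$$
a(w)=1-\int k(w,y)\,d\nu(y),\qquad a'(y)=1-\int k(w,y)\,d\mu(w).
$$
We must add to $\gamma$ a signed measure with marginals $a\mu$ and $a'\nu$. By Lemma 6, $a(w)$ is regular, and $a'(y)$ is regular up to an additive $O(h^s)$. Because the samples are independent, the same is true conditionally at the atoms of $\mu$ and $\nu$, respectively.

Let $\gamma_1,\gamma_2$ be the marginals of $\gamma$. The imbalance in cube $z$ is
$$
\rho_z=(a\mu-a'\nu)(C_z)=(\mu-\nu)(C_z)+(\gamma_2-\gamma_1)(C_z).
$$
We construct a periodic flow $F_{z,l}$ on the edges $(z,z+e_l)$ with divergence $\rho$:
$$
\sum_{l=1}^d(F_{z,l}-F_{z-e_l,l})=\rho_z. \tag{11}
$$
It is the sum of three flows.

*First flow.* Solve the discrete Poisson equation with right side $(\mu-\nu)(C_z)$, and take its forward gradient. This gives
$$
F^1_{z,l}=\sum_{z'}\Gamma_l(z-z')\,(\mu-\nu)(C_{z'}),
$$
where $\Gamma_l$ is the gradient of the discrete Green function. Parseval's identity gives
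$$
\sum_z\Gamma_l(z)^2\le CL^{2-d}\sum_{0<|j|_\infty\le L/2}|j|^{-2}\le Cnh^d\delta^2 .
$$
Since $Q(C_z)\le Ch^d$ and $nh^d\delta^2\ge1$, the variable $h^{-d}F^1_{z,l}$ is a difference of two regular averages.

*Second flow.* For $w,y\in\mathbb R^d$, join the cube of $y$ to the cube of $w$ by the lattice path that corrects the coordinates in order. For an edge $(z,l)$ of the infinite lattice, let $\chi_{z,l}(w,y)\in\{0,\pm1\}$ be its signed use by this path. Put
$$
F^2_{z,l}=\int_{\mathbb R^d\times\mathbb R^d}\chi_{z,l}\,k\;d(\mu\otimes\nu-Q\otimes Q).
$$
This flow is periodic and has divergence $(\gamma_2-\gamma_1)(C_z)-\int_{C_z}(q'-q)$. If $\chi_{z,l}\ne0$, both endpoints lie within $|w-y|+Ch$ of $z/L$. Lemma 6(a) therefore gives
$$
|\chi_{z,l}|\,k\le Ch^{-d}\exp\{-c(|w-z/L|^2+|y-z/L|^2)/h^2\}.
$$
Write $\mu\otimes\nu-Q\otimes Q=\mu\otimes(\nu-Q)+(\mu-Q)\otimes Q$. By (10), the second part of $h^{-d}F^2_{z,l}$ is regular. The first part is regular conditionally on any $\mu$ that satisfies the cube bounds.

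*Third flow.* Let $F^3_{z,l}$ be the flux of $V$ through the face between $C_z$ and $C_{z+e_l}$. The divergence theorem applies to $V$ by mollification. By Lemma 6(c), this flow has divergence $\int_{C_z}(q'-q)$, and $h^{-d}|F^3_{z,l}|\le Ch^s$.

The sum $F=F^1+F^2+F^3$ satisfies (11).

**The repaired plan.** Let $\mu_z,\nu_z$ be the normalized restrictions of $\mu,\nu$ to $C_z$. Define
$$
\begin{aligned}
\widetilde\gamma=\gamma+\sum_z\Big\{&(a\mu)|_{C_z}\otimes\nu_z+\mu_z\otimes(a'\nu)|_{C_z}-(a'\nu)(C_z)\,\mu_z\otimes\nu_z\\
&+\sum_lF_{z,l}\,\mu_z\otimes(\nu_{z+e_l}-\nu_z)\Big\}.
\end{aligned}
$$
The first three terms in braces add $a\mu$ to the first marginal and $a'\nu+\sum_z\rho_z\nu_z$ to the second. By (11), the last term removes $\sum_z\rho_z\nu_z$ and leaves the first marginal unchanged. Thus $\widetilde\gamma$ has marginals $\mu,\nu$.

Only equal or adjacent cubes are affected, and there $k\ge ch^{-d}$. Hence $\theta=d\widetilde\gamma/d\gamma-1$ satisfies, for $w\in C_z$,
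$$
|\theta(w,y)|\le C\Big\{|a(w)|+|a'(y)|+\int|a'|\,d\nu_z+h^{-d}\sum_l|F_{z,l}|\Big\}.
$$
Let $\mathcal G$ be the event that all $O(n)$ regular averages above are at most $C\delta\sqrt{\log n}$ in absolute value. A union bound gives its probability. On $\mathcal G$, we have $|\theta|\le1/2$ and
$$
D(\widetilde\gamma|\gamma)\le\int\theta^2d\gamma\le C\Big\{\int a^2d\mu+\int a'^2d\nu+h^d\sum_{z,l}(h^{-d}F_{z,l})^2\Big\}.
$$
The bound on $\mathcal G$ is immediate. The bound in expectation follows from (9) with $r=2$. $\square$

#### A.1.3 From entropy to maps

Let $G_x(dy)\propto k(x,y)Q_n(dy)$ be normalized to a probability measure, and let $S_0(x)$ be its mean.

**Lemma 8.** *On $\mathcal G$, let $\pi$ be any plan with first marginal $P_n$ and a Gibbs density with respect to $P_n\otimes Q_n$. Its map (3) satisfies $\|S-S_0\|^2\le C\varepsilon D(\pi|\gamma)$.*

*Proof.* Put $\kappa(x)=D(\pi_x|G_x)$ and $t(x)=\int k(x,y)\,dQ_n(y)$. Disintegration gives
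$$
D(\pi|\gamma)=\int(\kappa+t-1-\log t)\,dP_n\ge\int\kappa\,dP_n. \tag{12}
$$
The cube bounds and Lemma 6(a) give, for every $x$,
$$
t(x)\ge c,\qquad\int e^{c|y-T(x)|^2/h^2}dG_x(y)\le C. \tag{13}
$$
In particular, $|S_0(x)-T(x)|\le Ch$, and $G_x$ is sub-Gaussian about its mean with scale $Ch$. The variational formula for relative entropy, applied to linear functions, yields
$$
|S(x)-S_0(x)|^2\le Ch^2\kappa(x). \tag{14}
$$

Inequality (12) controls $\kappa$ only at sample points. To treat an arbitrary $x$, consider for each $\omega\in\{\pm1\}^d$ the box
$$
\{x':h\le\omega_l(x'_l-x_l)\le3h\text{ for all }l\}.
$$
It contains a full cube, so its $P_n$-mass is at least $ch^d$. Choose a sample point $x_\omega$ in the box that minimizes $\kappa$, and set $\kappa_*(x)=\max_\omega\kappa(x_\omega)$. Bounding each minimum by the average over its box and applying Fubini's theorem gives
$$
\int_{\mathbb T}\kappa_*(x)\,dx\le C\int\kappa\,dP_n .
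$$
It suffices to prove $|S(x)-S_0(x)|^2\le Ch^2\kappa_*(x)$. Fix a small constant $c_0$.

*Case 1: $\kappa_*>c_0$.* Let $\omega$ be a sign vector of $S(x)-T(x)$. By monotonicity of $S$,
$$
h|S(x)-T(x)|\le\langle S(x)-T(x),x_\omega-x\rangle\le\langle S(x_\omega)-T(x),x_\omega-x\rangle .
$$
By (2), (13) and (14), the right side is at most $Ch^2(1+\sqrt{\kappa_*})\le Ch^2\sqrt{\kappa_*}$. The claim follows.

*Case 2: $\kappa_*\le c_0$.* The Gibbs form implies
$$
\frac{dG_{x_\omega}}{dG_x}(y)\propto\exp\{\langle x_\omega-x,\,y-T(x)\rangle/h^2\},
$$
and (13) places the normalizing constant in $[c,C]$. For each $y$, the exponent is nonnegative for at least one $\omega$. Therefore
$$
G_x\le C\sum_\omega G_{x_\omega}. \tag{15}
$$
Also, $G_{x_\omega}\ge cG_x$ for every $\omega$ on a ball of radius $Ch$ around $T(x)$ that has $G_x$-mass at least $1/2$.

Let $u_\omega=d\pi_{x_\omega}/dG_{x_\omega}$. Averaging $\sum_\omega\Phi(u_\omega)$ over that ball produces a point $y_0$ with $\Phi(u_\omega(y_0))\le C\kappa_*$ for all $\omega$. For small $c_0$, it follows that $|u_\omega(y_0)-1|\le C\sqrt{\kappa_*}\le1/2$.

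All the $u_\omega$, as well as $d\pi_x/dG_x$, are constant multiples of $e^{(g-\widetilde g)/\varepsilon}$. Hence $u=u_\omega/u_\omega(y_0)$ does not depend on $\omega$. We use the inequality
$$
\Phi(\lambda v)\le C\{\Phi(v)+(\lambda-1)^2\},\qquad v\ge0,\quad\tfrac12\le\lambda\le2. \tag{16}
$$
It holds because $\Phi(v)\asymp(v-1)^2$ on $[0,8]$ and $\Phi(v)\asymp v\log v$ on $[2,\infty)$.

By (15) and (16), $\int\Phi(u)\,dG_x\le C\kappa_*$. Jensen's inequality then gives $|\int u\,dG_x-1|\le C\sqrt{\kappa_*}$. Applying (16) once more to normalize $u$, we obtain $\kappa(x)\le C\kappa_*$. Now (14) proves the claim. $\square$

#### A.1.4 Conclusion

Apply Lemma 8 to the empirical entropic plan. By (5),
$$
\|\widehat T_\varepsilon-S_0\|^2\le C\varepsilon D(\widetilde\gamma|\gamma)\quad\text{on }\mathcal G,
$$
and Lemma 7 bounds the right side.

Let $\widetilde T(x)=\int y\,k(x,y)\,dQ(y)$. Then
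$$
S_0(x)-\widetilde T(x)=\frac h{t(x)}\,U(x),\qquad U(x)=\int\frac{y-\widetilde T(x)}h\,k(x,y)\,d(Q_n-Q)(y).
$$
Each coordinate of $U(x)$ is regular by (10). By Jensen's inequality, $\|U\|$ also obeys the moment bounds (9). Thus $\mathbb E\|U\|^2\le C\delta^2$, and $\|U\|^2\le C\delta^2\log n$ except with probability $n^{-10}$.

Lemma 6(b) gives $\|\widetilde T-T^\circ_\varepsilon\|\le Ch^\alpha$. Since $\varepsilon h^{2s}=\varepsilon^\alpha$ and $\varepsilon\delta^2=\sigma^2(\varepsilon)$, the triangle inequality proves both empirical bounds on $\mathcal G$. Off $\mathcal G$, the error is bounded by $C$ and contributes at most $Cn^{-4}$ to (4).

For the population bound, use the construction of Lemma 7 with $P_n=P$ and $Q_n=Q$. All regular averages vanish, so $D(\widetilde\gamma|\gamma)\le Ch^{2s}$. The claim follows from (5), (12), (14) and Lemma 6(b). $\square$

### A.2 Proof of Theorem 2

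A $K$-th finite difference annihilates polynomials of degree less than $K$. Hence
$$
\sum_j\lambda_j=1,\qquad\sum_j\lambda_jj^i=0\quad(1\le i<K). \tag{17}
$$
For $K\ge\alpha/2$, this gives $\sum_j\lambda_jT^\circ_{j\varepsilon}=T$. Since $n\varepsilon_n^{d/2}$ is a positive power of $n$, Proposition 1 applies to $\varepsilon_n,\dots,K\varepsilon_n$ for $n\ge C$. The risk is at most $C\{\varepsilon_n^\alpha+\sigma^2(\varepsilon_n)\}\le Cr_n$. Smaller $n$ are covered by boundedness.

For the lower bound, take $P$ uniform and $h\asymp n^{-1/(2s+d)}$ with $1/h$ an integer. Let $\vartheta\ne0$ be smooth, of mean zero, and compactly supported in the open unit cube. For sign vectors $\tau$, define
$$
q_\tau(y)=1+ah^s\sum_z\tau_z\vartheta(y/h-z).
$$
These densities belong to the class when $a$ is a small constant. The Varshamov–Gilbert bound gives $e^{ch^{-d}}$ sign vectors, any two of which differ in a fixed fraction of the coordinates.

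For such a pair, $u(y)=h\sum_z(\tau_z-\tau'_z)\vartheta(y/h-z)$ is $C$-Lipschitz. Their optimal maps therefore satisfy
$$
C\|T_\tau-T_{\tau'}\|\ge\int u\,(q_\tau-q_{\tau'})\ge cah^\alpha .
$$
The relative entropy between the two sample laws is at most $Cna^2h^{2s}\le Ca^2h^{-d}$. For small $a$, Fano's inequality gives risk at least $ch^{2\alpha}$. $\square$

### A.3 Proof of Proposition 3

For $n\ge C$, Proposition 1 applies to every $j\varepsilon$ with $\varepsilon\in\mathcal E$ and $j\le K$. By (17) and a union bound, with probability at least $1-n^{-2}$,
$$
\|\overline T_\varepsilon-T\|\le C\{\varepsilon^{\alpha/2}+\sigma(\varepsilon)\sqrt{\log n}\}\quad\text{for all }\varepsilon\in\mathcal E .
$$
Let $\varepsilon_*$ be the largest element of $\mathcal E$ not exceeding $\varepsilon_n$. For $\varepsilon\le\varepsilon_*$, we have $\varepsilon^{\alpha/2}\le\sigma(\varepsilon)$, so the right side is at most $\frac12\sigma(\varepsilon)\log n$.

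Since $\sigma$ is decreasing, $\varepsilon_*$ passes the test in Algorithm 1. Hence $\widehat\varepsilon\ge\varepsilon_*$ and
$$
\|\overline T_{\widehat\varepsilon}-T\|\le\tfrac32\sigma(\varepsilon_*)\log n\le C\sqrt{r_n}\log n .
$$
The exceptional event contributes at most $Cn^{-2}$ to the risk. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 4

**Expansion of the normalizer.** We first show that
$$
\int\log Z\,dQ=\sum_{0\le i<s}z_i\varepsilon^i+O(h^{2s}), \tag{18}
$$
with coefficients independent of $h$. The pointwise expansion is accurate only to $O(h^s)$, and integration supplies the remaining factor.

Let $R(w,\xi)$ be the exact remainder in (7) at $\zeta=0$. For $u\in C^\beta$, let $\mathrm r[u](w,t)$ be $u(w+t)$ minus its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $w$. Using $\beta=s-2i$ for $b_i$ and $\beta=s$ for $H$, we have
$$
R(w,\xi)=\sum_ih^{2i}\,\mathrm r[b_i](w,h\xi)-\int_0^1(1-t)\,\xi^\top\mathrm r[H](w,th\xi)\,\xi\,dt .
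$$
Expand $e^E$, and then $\log Z$, to accuracy $h^{2s}$, using the same two regions as for (8). Terms without $R$ form a polynomial in $h$ with bounded coefficients. Terms with two or more factors of $R$ are $O(h^{2s})$. Up to another $O(h^{2s})$, the terms linear in $R$ are
$$
\sum_{0\le j<s}h^j\int B_j(w,\xi)R(w,\xi)\,d\xi,\qquad \|B_j(\cdot,\xi)\|_{C^{s-j}}\le Ce^{-c|\xi|^2},
$$
where the $B_j$ do not depend on $h$.

Hölder exponents add under convolution on the torus. Precisely, if $A\in C^{\beta'}$, $u\in C^\beta$, and $\beta,\beta',\beta+\beta'$ are positive non-integers, then $t\mapsto\int A(w)u(w+t)\,dw$ has $C^{\beta+\beta'}$ norm at most $C\|A\|_{C^{\beta'}}\|u\|_{C^\beta}$. Indeed, its Littlewood–Paley block at frequency $2^\ell$ is $O(2^{-\ell\beta'}2^{-\ell\beta})$. Consequently, $\int A(w)\,\mathrm r[u](w,t)\,dw$ is a polynomial in $t$ plus $O(|t|^{\beta+\beta'})$.

Apply this with $A=qB_j(\cdot,\xi)$ and with $u=b_i$ or $u=H$. This is permitted because $2s$ is not an integer. Every remainder has total order $h^{2s}$ and is integrable in $\xi$. Thus $\int\log Z\,dQ$ is a polynomial in $h$ plus $O(h^{2s})$.

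The same expansion holds for negative $h$, and the substitution $\xi\mapsto-\xi$ shows that $Z$ is even in $h$. The odd coefficients below order $2s$ therefore vanish, which proves (18).

**The empirical cost.** Let $\widehat\pi$ be the empirical entropic plan, and let $|\gamma|$ be the mass of $\gamma$ over one period. By the definition of $D$,
$$
\mathrm{OT}_\varepsilon(P_n,Q_n)=\int\widetilde f\,dP_n+\int\widetilde g\,dQ_n+\varepsilon D(\widehat\pi|\gamma)+\varepsilon(1-|\gamma|).
$$
By (5) and Lemma 7, $\varepsilon\,\mathbb E[\mathbf 1_{\mathcal G}D(\widehat\pi|\gamma)]\le C\{\varepsilon^\alpha+\sigma^2(\varepsilon)\}$.

The mass $|\gamma|$ is the average of the periodized kernel over the $n^2$ sample pairs. That kernel has mean one, bounded conditional means, and second moment at most $Ch^{-d}$. Hence $\mathrm{Var}|\gamma|\le C(n^{-1}+h^{-d}n^{-2})\le C/n$.

The functions $b$, $\log Z$ and $\log q$ in (6) are bounded. The two terms involving $b$ cancel in expectation because $T_\#P=Q$. Also, $|\mathrm{OT}_\varepsilon|\le C$, so the complement of $\mathcal G$ is negligible. Using (18), we obtain deterministic coefficients $c_i$, independent of $\varepsilon$, such that
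$$
\begin{aligned}
&\mathbb E\Big|\mathrm{OT}_\varepsilon(P_n,Q_n)+\tfrac d2\varepsilon\log\varepsilon-\int f_0\,dP_n-\int g_0\,dQ_n-\sum_{1\le i<\alpha}c_i\varepsilon^i\Big|\\
&\qquad\le C\{\varepsilon^\alpha+\sigma^2(\varepsilon)+\varepsilon n^{-1/2}\}.
\end{aligned}
$$
For $K\ge\alpha$, the identities (17) cancel the polynomial. Taking $\varepsilon=\varepsilon_n$ proves the first claim. The others follow from the central limit theorem and the variance bound for the two sample means, since $r_n=o(n^{-1/2})$ when $2\alpha+2>d$. $\square$

### B.2 Proof of Proposition 5

Let $\pi$ be a stopped iterate. It has a Gibbs density and marginals $P_n,\nu'$, with $\|\nu'-Q_n\|_1\le r_n$. On $\mathcal G$, we modify $\widetilde\gamma$ to have these marginals, following the rounding procedure of [2].

First multiply $\widetilde\gamma$ by $\lambda(y)=\min\{1,(d\nu'/dQ_n)(y)\}$. Convexity gives $\Phi(\lambda u)\le\Phi(u)+1-\lambda$. Since $\gamma\le2\widetilde\gamma$, the divergence from $\gamma$ increases by at most $2r_n$.

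Next add the normalized product of the two marginal deficits, placing each pair at a nearest periodic representative. The added mass is at most $r_n$. Each affected atom of $\gamma$ has mass at least $n^{-2}e^{-C/\varepsilon}$. Since $\Phi(u+v)\le\Phi(u)+v\log(u+v)$, the divergence increases by at most $Cr_n(\varepsilon^{-1}+\log n)$.

For $\varepsilon\asymp\varepsilon_n$, inequality (5) now gives
$$
\varepsilon D(\pi|\gamma)\le\varepsilon D(\widetilde\gamma|\gamma)+Cr_n .
$$
Lemma 8 applies to $\pi$. The proofs of (4) and Theorem 2 therefore go through with an additional error $Cr_n$.

By [11, Theorem 1], Sinkhorn scaling to uniform marginals reaches $\ell_1$ error $\eta$ in $O(1+\eta^{-1}\log(n/\beta))$ iterations, where $\beta$ is the ratio of the smallest to the largest matrix entry. A final normalization of the first marginal at most doubles this error. Here $\log(1/\beta)\le C/\varepsilon_n$, so $O(1/(\varepsilon_nr_n))$ iterations suffice, as claimed. $\square$
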